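\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\irs}{i^b_{\rm RS}}

\title{Theoretical limits of mini-batch inference: \\
    a short proof of the replica formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    The information-theoretic limits of streaming linear regression rest on a
    replica formula, stated by Manoel, Krzakala, Tramel and Zdeborová, for the
    information carried by a mini-batch together with a Gaussian summary of
    the past. In this work, we give a short and self-contained proof of this
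    formula, and of the corresponding one for the minimum mean-squared error,
    for every prior of finite variance. The offline formula is not assumed,
    and follows as a special case. The main simplification is that the squared
    error of the posterior mean concentrates by a single application of the
    $L^1$ Gaussian Poincaré inequality, so that the fluctuations of the free
    energy never have to be studied.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A learner who receives data in mini-batches, and cannot store them, has to
combine each new batch with a summary of the earlier ones. Manoel, Krzakala,
Tramel and Zdeborová \cite{manoel} determined how well this can be done in
linear regression with a Gaussian design, when the summary is a copy of the
signal in Gaussian noise. Their main information-theoretic result
\cite[Theorem 2]{manoel} expresses the mutual information as the minimum of a
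scalar potential, and its companion \cite[Theorem 3]{manoel} identifies the
minimizer with the minimum mean-squared error (MMSE). These two statements
are our subject. The state evolution of their algorithm
\cite[Theorem 1]{manoel} is a separate result, which we neither use nor
reprove.

The argument in \cite{manoel} is a reduction to the offline replica formula
\cite{reevespfister,bmdk}, and the difficulty lies in that formula. The
simplest complete route we know of is adaptive interpolation
\cite{adaptive,adaptive2,glm}, in which much of the work goes into showing
that an overlap concentrates.

Our proof has three steps. (i) We differentiate the squared error with
respect to all the randomness in the problem, and find that its gradient is
controlled by the posterior covariance. This gives concentration directly.
(ii) We deduce how much information one more sample brings, by computing three
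Gaussian integrals. (iii) We exchange the samples, one by one, for side
information, and obtain both bounds from one telescoping sum. Step (i) is, to
our knowledge, new. Steps (ii) and (iii) are elementary versions of ideas of
Reeves and Pfister \cite{reevespfister,reevesclt} and of Barbier and Macris
\cite{adaptive}, respectively.

\section{Problem setting}
\label{sec:setting}
The signal $\bm x\in\mathbb R^N$ has i.i.d.\ entries with law $P_X$, about
which we assume only that $\rho=\E x_1^2<\infty$. We observe a mini-batch of
$M$ samples and a summary of the past,
\begin{equation}
    \bm y=\Phi\bm x+\sqrt\Delta\,\bm\xi,\qquad
    \bm r_\lambda=\sqrt\lambda\,\bm x+\bm z .
    \label{eq:model}
\end{equation}
The known $M\times N$ matrix $\Phi$ has i.i.d.\ $\mathcal N(0,1/N)$ entries,
the vectors $\bm\xi,\bm z$ are standard Gaussian, and
$\bm x,\Phi,\bm\xi,\bm z$ are independent. We fix $\Delta>0$ and
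$\lambda\ge0$, and let $N\to\infty$ with
$\alpha\equiv M/N\to\alpha_b\in(0,\infty)$. Observing $\bm r_\lambda$ amounts
to observing $\bm x$ in noise of variance $\lambda^{-1}$. The case $\lambda=0$
is that of the first mini-batch, or of offline learning.

Let $\psi(t)=I(x_1;\sqrt t\,x_1+z_1)$. The replica potential is
\begin{equation}
    \irs(\cE)=\psi\Big(\lambda+\frac{\alpha_b}{\Delta+\cE}\Big)
    +\frac{\alpha_b}2\Big[\log\Big(1+\frac\cE\Delta\Big)
    -\frac{\cE}{\Delta+\cE}\Big],\qquad \cE\ge0,
    \label{eq:potential}
\end{equation}
and our goal is to show that
$N^{-1}I(\bm x;\bm y,\bm r_\lambda|\Phi)\to\min\irs$.\footnote{Since
$\psi(\Sigma^{-2})=-\E_{x,z}\log\E_{\tilde x}
\exp\{-(\tilde x-x-z\Sigma)^2/2\Sigma^2\}-\frac12$, this is the potential of
\cite[Theorem 2]{manoel} once a misprint is corrected: the fraction
$\cE_k/(\Delta+\cE_k)$ there should read $\Delta/(\Delta+\cE_k)$. As printed,
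the minimum would be $-\alpha_b/2$ for a deterministic signal.}

Replacing $(\bm x,\bm y,\lambda,\cE)$ by
$(\bm x/\sqrt\Delta,\bm y/\sqrt\Delta,\lambda\Delta,\cE/\Delta)$, we take
$\Delta=1$ in all proofs. The convex function $\ell(s)=\frac12(s-1-\log s)$
satisfies
\begin{equation}
    \tfrac12\log(1+\cE)-\tfrac12s\,\cE\le\ell(s),
    \quad\text{with equality if } s=\frac1{1+\cE},
    \label{eq:legendre}
\end{equation}
since the two sides differ by $\ell(s(1+\cE))\ge0$. In the variable
$s=1/(1+\cE)$ we have $\min\irs=F(\alpha_b,\lambda)$, where
\begin{equation}
    F(\alpha,\lambda)=\min_{0<s\le1}\big[\psi(\lambda+\alpha s)
    +\alpha\,\ell(s)\big].
    \label{eq:F}
\end{equation}

\section{Offline learning and Gaussian tools}
\label{sec:known}
For $\lambda=0$, the formula was predicted with the replica method
\cite{tanaka,guoverdu}. It was proven in \cite{reevespfister} under a fourth
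moment and a single-crossing condition, and in \cite{bmdk} for a class of
discrete priors, using spatial coupling and state evolution. Adaptive
interpolation \cite{adaptive} gave a simpler proof, which extends to
non-linear channels \cite{glm}. There, one differentiates an interpolating
free energy and closes the resulting identity by concentration of the overlap.
The latter requires concentration of the free energy, a convexity argument
that transfers it to a derivative, and a fluctuation identity relating this
derivative to the overlap \cite[Secs.~5--7]{adaptive}. The Hamilton--Jacobi
approach \cite{mourrat,chenxia} also starts from concentration of the free
energy, and \cite{reevespfister} uses that of the information density. We
need none of these results, only the four general facts recalled below.

For $0\le m\le M$ and $t\ge0$, let $\cD=\cD_{m,t}$ consist of $\bm r_t$ and
the first $m$ samples $(\bm\Phi_\mu,y_\mu)_{\mu\le m}$. Brackets
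$\langle\cdot\rangle$ average over independent draws $\bm x^1,\bm x^2$ from
the posterior given $\cD$. We write
\[
    \hat{\bm x}=\langle\bm x^1\rangle,\qquad
    \bm e=\bm x-\hat{\bm x},\qquad
    \bm e^j=\bm x^j-\hat{\bm x},\qquad
    C=\langle\bm e^1(\bm e^1)^T\rangle .
\]
Given $\cD$, the error $\bm e$ has the same law as $\bm e^1$ (the Nishimori
property). In particular $\E[\bm e\bm e^T|\cD]=C$. Note also that
$\langle(\bm e^1\cdot\bm e^2)^2\rangle=\|C\|_F^2$. Here and below, $|\cdot|$,
$\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms.
Finally, let
\[
    i_m(t)=\frac1N I(\bm x;\cD),\qquad Q=\frac{|\bm e|^2}N,\qquad
    \cE_m(t)=\E Q .
\]
Thus $i_0=\psi$, the mutual information we seek is $i_M(\lambda)$, and the
MMSE is $\cE_M(\lambda)$. The function $\cE_m(t)$ takes values in $[0,\rho]$
and is non-increasing in both $m$ and $t$.

\begin{description}
\item[I-MMSE formula.] By \cite{gsv}, applied conditionally on the samples,
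\begin{equation}
    i_m'(t)=\tfrac12\cE_m(t).
    \label{eq:immse}
\end{equation}

\item[Derivative of the MMSE.] If $\bm x$ is bounded, with entries not
necessarily independent, then $\cE_m$ is $C^1$ on $[0,\infty)$ and
\cite{payaro}
\begin{equation}
    \E\|C\|_F^2=-N\cE_m'(t)=N|\cE_m'(t)| .
    \label{eq:cov}
\end{equation}
Indeed, realize the side information as $t\bm x+\bm B_t$, with $\bm B$ a
Brownian motion, as in \cite{localization}. Then $\hat{\bm x}$ is a bounded
martingale in $t$. Its Jacobian with respect to this observation is $C$, so
its quadratic variation is $\int\|C\|_F^2\,dt$.

\item[$L^1$ Poincaré inequality.] If $\bm G$ is a standard Gaussian vector and
$f$ is bounded and $C^1$, then \cite{pisier}
\begin{equation}
    \E|f(\bm G)-\E f(\bm G)|\le\sqrt{\pi/2}\;\E|\nabla f(\bm G)| .
    \label{eq:poincare}
\end{equation}
This follows by differentiating $f$ along
$\bm G\sin\theta+\bm G'\cos\theta$, $0\le\theta\le\pi/2$, with $\bm G'$ an
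independent copy. At each $\theta$, position and velocity are independent
standard Gaussian vectors.

\item[Norm of a Gaussian matrix.] For $u\ge0$, one has
$\mathbb P(\|\Phi\|>1+\sqrt\alpha+u)\le\exp(-Nu^2/2)$ \cite{davidson}. Hence
every moment of $\|\Phi\|$ is bounded uniformly in $N$.
\end{description}

By \eqref{eq:immse} with $m=0$, the derivative of $\irs$ has the sign of
$\cE-\cE_0(\lambda+\alpha_b/(1+\cE))$, which is non-positive at $\cE=0$ and
positive for $\cE>\rho$. The minimum is therefore attained, and every
minimizer satisfies
\begin{equation}
    \cE=\cE_0\Big(\lambda+\frac{\alpha_b}{1+\cE}\Big)\in[0,\rho].
    \label{eq:fixed}
\end{equation}
By compactness, $F$ is continuous, and when the parameters
$(\alpha_b,\lambda)$ converge, every limit point of minimizers is a minimizer
for the limiting parameters.

\section{Main results}
\label{sec:results}
Call the prior \emph{regular} if one can write $x_i=T(g_i)$, where the $g_i$
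are i.i.d.\ standard Gaussian and $T$ is $C^1$ with $|T|,|T'|\le L$ for some
$L$. Any prior of finite variance can be approximated by regular ones
(Appendix \ref{sec:priors}). In the next two lemmas the prior is regular,
$N\ge2$, $0\le m<M$ and $0\le t\le\lambda+1+\alpha$. The letter $c$ denotes
constants that depend only on $L$, $\lambda$ and an upper bound on $\alpha$.

\subsection{Concentration of the squared error}

\begin{lemma}[Squared error]\label{lem:conc}
    We have $\E|Q-\cE_m(t)|\le c\,N^{-1/4}\big(1+|\cE_m'(t)|\big)$.
\end{lemma}

\begin{proof}
    Stack the first $m$ rows of $\Phi$ and $\sqrt t\,\mathbb I_N$ into a
    matrix $A$, so that the observations are $A\bm x+\bm\zeta$ with $\bm\zeta$
    standard Gaussian. The density of the posterior with respect to the prior
    is proportional to
    \begin{equation}
        \exp\big(\bm b\cdot\bm x^1-\tfrac12\,\bm x^1\cdot K\bm x^1\big),
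        \qquad K=A^TA,\qquad \bm b=K\bm x+A^T\bm\zeta .
        \label{eq:posterior}
    \end{equation}
    Hence $Q$ is a bounded $C^1$ function of the standard Gaussian vector
    $\bm G=(\bm g,\sqrt N\Phi,\bm\zeta)$. Let a dot denote the derivative in
    $\bm G$ along a unit vector. Then
    \[
        |\dot{\bm x}|\le L,\qquad |\dot{\bm\zeta}|\le1,\qquad
        \|\dot A\|_F\le\frac1{\sqrt N},\qquad
        \|\dot K\|_F\le\frac{2\|A\|}{\sqrt N}.
    \]
    Differentiate the exponent in \eqref{eq:posterior} at fixed $\bm x^1$, and
    then substitute $\bm x^1=\hat{\bm x}+\bm e^1$. Up to a term that does not
    depend on $\bm x^1$, the result is
    $\bm a\cdot\bm e^1-\frac12\bm e^1\cdot\dot K\bm e^1$, where
    \[
        \bm a=\dot{\bm b}-\dot K\hat{\bm x}
        =\dot K\bm e+K\dot{\bm x}+\dot A^T\bm\zeta+A^T\dot{\bm\zeta}.
    \]
    The derivative of $\hat{\bm x}$ is the posterior covariance of $\bm x^1$
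    with this expression, namely
    $C\bm a-\frac12\langle\bm e^1(\bm e^1\cdot\dot K\bm e^1)\rangle$.
    Therefore
    \[
        \frac N2\dot Q=\bm e\cdot\dot{\bm x}-\bm a\cdot C\bm e
        +\frac12\Tr(\dot KW),\qquad
        W=\big\langle(\bm e\cdot\bm e^1)\,\bm e^1(\bm e^1)^T\big\rangle .
    \]
    Since $|\bm e|\le2L\sqrt N$, both $|\bm a|$ and $\sqrt N\|\dot K\|_F$ are
    at most $c\,\Gamma$, where $\Gamma=1+\|A\|^2+|\bm\zeta|/\sqrt N$ satisfies
    $\E\Gamma^4\le c$. Taking the supremum over unit directions, we get
    \begin{equation}
        N|\nabla Q|\le c\,\Gamma\,(\sqrt N+S),\qquad
        S^2=|C\bm e|^2+\frac1N\|W\|_F^2 .
        \label{eq:gradient}
    \end{equation}

    Now $S^2$ is a quadratic form in $\bm e$ whose coefficients depend only on
    $\cD$. The Nishimori property and the bound
    $|\bm e^1\cdot C\bm e^2|\le4L^2N\|C\|_F$ give
    \[
        \E[S^2|\cD]=\Tr C^3+\frac1N\big\langle(\bm e^1\cdot C\bm e^2)
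        (\bm e^1\cdot\bm e^2)^2\big\rangle\le(1+4L^2)\|C\|_F^3 .
    \]
    By the conditional Jensen inequality and \eqref{eq:cov},
    $\E S^{4/3}\le c\,\E\|C\|_F^2=cN|\cE_m'(t)|$. We insert
    \eqref{eq:gradient} in \eqref{eq:poincare} and use Hölder's inequality
    with exponents $4$ and $4/3$, to obtain
    \[
        \E|Q-\E Q|\le\frac cN\Big[\sqrt N+\big(N|\cE_m'(t)|\big)^{3/4}\Big].
    \]
    The lemma follows since $u^{3/4}\le1+u$.
\end{proof}

The choice of the $L^1$ inequality matters. The usual Poincaré inequality for
the variance would call for a third moment of $\|C\|_F$, whereas
\eqref{eq:cov} supplies the second.

\subsection{Information carried by one sample}

\begin{lemma}[One more sample]\label{lem:sample}
    We have
    \[
        N\big[i_{m+1}(t)-i_m(t)\big]=\frac12\log\big(1+\cE_m(t)\big)
        -\delta_m(t),\qquad
        0\le\delta_m(t)\le\frac{c}{\log N}\big(1+|\cE_m'(t)|\big).
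    \]
\end{lemma}

\begin{proof}
    Write $\cE=\cE_m(t)$ and $\cE'=\cE_m'(t)$, and let $\gamma_v$ be the
    $\mathcal N(0,v)$ density. The new row $\bm\phi=\bm\Phi_{m+1}$ is
    independent of $(\bm x,\cD)$. The prediction error
    \begin{equation}
        U=y_{m+1}-\bm\phi\cdot\hat{\bm x}=\bm\phi\cdot\bm e+\xi_{m+1}
        \label{eq:innovation}
    \end{equation}
    is $\mathcal N(0,1+Q)$ given $(\bm x,\cD)$, so $\E U^2=1+\cE$ and
    $\E U^4\le c$. Given $(\cD,\bm\phi)$, its density is
    $p(u)=\langle\gamma_1(u-\bm\phi\cdot\bm e^1)\rangle\le1$. We compare $p$
    with $q=\gamma_{1+\cE}$. By the chain rule, the left-hand side in the
    lemma is
    \[
        I(\bm x;U|\cD,\bm\phi)=-\E\log p(U)+\E\log\gamma_1(\xi_{m+1})
        =\frac12\log(1+\cE)-\E\int p\log\frac pq .
    \]
    Thus $\delta_m(t)$ is an averaged relative entropy, and is non-negative.

    Following \cite{reevesclt}, we write $p^2$ with two replicas. Let
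    $\kappa(v)=\gamma_{2+v}(0)$, which is Lipschitz on $[0,\infty)$. Expanding
    $(p-q)^2$, and integrating first over $u$ and then over $\bm\phi$, we find
    \[
        \E\|p-q\|_{L^2}^2
        =\E\Big\langle\kappa\Big(\frac{|\bm e^1-\bm e^2|^2}N\Big)\Big\rangle
        -2\,\E\,\kappa(Q+\cE)+\kappa(2\cE)
        \le c\,\E|Q-\cE|+\frac cN\,\E\langle|\bm e^1\cdot\bm e^2|\rangle .
    \]
    By \eqref{eq:cov},
    $\E\langle|\bm e^1\cdot\bm e^2|\rangle\le(N|\cE'|)^{1/2}$. Together with
    Lemma \ref{lem:conc}, this bounds the right-hand side by
    $cN^{-1/4}(1+|\cE'|)$.

    It remains to pass from the $L^2$ distance to the relative entropy. For
    $|u|\le R$ we use $\log(p/q)\le|p-q|/q(R)$ and $\|p\|_{L^2}\le1$. For
    $|u|>R$ we use $\log(p/q)\le-\log q\le c+u^2/2$. Hence
    \[
        \delta_m(t)\le\frac{\E\|p-q\|_{L^2}}{q(R)}
        +\frac{\E[(c+U^2/2)\,U^2]}{R^2}
        \le c\exp(R^2/2)\,N^{-1/8}(1+|\cE'|)+\frac c{R^2},
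    \]
    and we take $R^2=\frac18\log N$.
\end{proof}

\subsection{Mutual information and MMSE of a mini-batch}

\begin{theorem}[Mutual information; Theorem 2 of \cite{manoel}]\label{thm:mi}
    For every prior of finite variance and all $\Delta>0$, $\lambda\ge0$ and
    $\alpha_b>0$,
    \[
        \lim_{N\to\infty}\frac1NI(\bm x;\bm y,\bm r_\lambda|\Phi)
        =\min_{\cE\ge0}\irs(\cE).
    \]
\end{theorem}

\begin{proof}
    By Appendix \ref{sec:priors} we may assume that the prior is regular. Fix
    $\eta\in(0,1)$, and let $\operatorname{Av}$ denote the average over
    $t\in[\lambda,\lambda+\eta]$. By \eqref{eq:immse},
    \begin{equation}
        i_M(\lambda)\le\operatorname{Av}i_M(t)\le i_M(\lambda)+\rho\eta/2 .
        \label{eq:average}
    \end{equation}
    We remove the samples one at a time, raising the side information at each
    step. Given $s_0,\dots,s_{M-1}\in(0,1]$, set $t_M=t$ and
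    $t_m=t_{m+1}+s_m/N$. Summing the differences $i_{m+1}(t_{m+1})-i_m(t_m)$
    with the help of Lemma \ref{lem:sample} and \eqref{eq:immse} gives
    \begin{equation}
        i_M(t)=\psi(t_0)+\frac1N\sum_{m=0}^{M-1}\Big[
        \frac12\log\big(1+\cE_m(t_{m+1})\big)-\frac{s_m}2\,\bar\cE_m
        -\delta_m(t_{m+1})\Big].
        \label{eq:sum}
    \end{equation}
    Here $\bar\cE_m$ is the mean of $\cE_m$ over $[t_{m+1},t_m]$, so that
    $\cE_m(t_m)\le\bar\cE_m\le\cE_m(t_{m+1})$.

    \emph{Upper bound.} Take every $s_m$ equal to a minimizer $s$ in
    \eqref{eq:F}. By \eqref{eq:legendre} and $\delta_m\ge0$,
    \[
        i_M(t)\le\psi(t+\alpha s)+\alpha\,\ell(s)+\frac1{2N}\sum_{m=0}^{M-1}
        \big[\cE_m(t_{m+1})-\cE_m(t_{m+1}+s/N)\big].
    \]
    As a function of $t$, each bracket is the difference of two translates,
    $s/N$ apart, of a function with values in $[0,\rho]$. Its integral over
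    any interval is thus at most $\rho/N$, and
    \begin{equation}
        \operatorname{Av}i_M(t)\le F(\alpha,\lambda)+\frac{\rho\eta}2
        +\frac{\alpha\rho}{2N\eta}.
        \label{eq:upper}
    \end{equation}

    \emph{Lower bound.} In the spirit of \cite{adaptive}, choose
    $s_m=1/(1+\cE_m(t_{m+1}))$ successively for $m=M-1,\dots,0$, so that
    \eqref{eq:legendre} is an equality. The $m$-th bracket in \eqref{eq:sum}
    is then at least $\ell(s_m)-\delta_m(t_{m+1})$. Let $\bar s$ be the mean
    of the $s_m$. Since $\ell$ is convex and $\psi$ is non-decreasing,
    \[
        i_M(t)+\frac1N\sum_{m=0}^{M-1}\delta_m(t_{m+1})
        \ge\psi(t+\alpha\bar s)+\alpha\,\ell(\bar s)\ge F(\alpha,\lambda).
    \]
    Because $\cE_m$ is $C^1$ and non-increasing, each map $t_{m+1}\mapsto t_m$
    is $C^1$ with derivative at least $1$. Hence $dt_{m+1}/dt\ge1$, and
    \[
        \int_\lambda^{\lambda+\eta}|\cE_m'(t_{m+1})|\,dt
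        \le\int_0^\infty|\cE_m'(u)|\,du\le\rho .
    \]
    The bound on $\delta_m$ in Lemma \ref{lem:sample} now yields
    \begin{equation}
        \operatorname{Av}i_M(t)\ge F(\alpha,\lambda)
        -\frac{c}{\log N}\Big(1+\frac\rho\eta\Big).
        \label{eq:lower}
    \end{equation}
    We combine \eqref{eq:average}, \eqref{eq:upper} and \eqref{eq:lower}, let
    $N\to\infty$, and then let $\eta\to0$.
\end{proof}

\begin{theorem}[MMSE; Theorem 3 of \cite{manoel}]\label{thm:mmse}
    Under the same hypotheses, every limit point of
    $N^{-1}\E\big|\bm x-\E[\bm x|\bm y,\bm r_\lambda,\Phi]\big|^2$ lies
    between the smallest and the largest minimizer of $\irs$. In particular,
    the MMSE converges to $\arg\min\irs$ whenever the minimizer is unique.
\end{theorem}

\begin{proof}
    Let $\cE^*(\alpha_b,\lambda)$ denote any minimizer, and let $h>0$. Use the
    optimal $s$ at $\lambda+h$ as a trial value in \eqref{eq:F} at $\lambda$,
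    and conversely. By concavity of $\psi$, the identity $\psi'=\cE_0/2$ and
    \eqref{eq:fixed}, this gives
    \[
        \cE^*(\alpha_b,\lambda+h)\le
        \frac2h\big[F(\alpha_b,\lambda+h)-F(\alpha_b,\lambda)\big]
        \le\cE^*(\alpha_b,\lambda).
    \]
    By Theorem \ref{thm:mi} and \eqref{eq:immse}, the middle term is the limit
    of the mean of $\cE_M$ over $[\lambda,\lambda+h]$. Since $\cE_M$ is
    non-increasing,
    \begin{equation}
        \liminf_{N\to\infty}\cE_M(\lambda)\ge\cE^*(\alpha_b,\lambda+h),\qquad
        \limsup_{N\to\infty}\cE_M(\lambda+h)\le\cE^*(\alpha_b,\lambda).
        \label{eq:sandwich}
    \end{equation}
    Recall that limit points of minimizers are minimizers. Letting $h\to0$ in
    the first inequality gives the lower bound. For $\lambda>0$, the second
    inequality with $\lambda-h$ in place of $\lambda$ gives the upper bound in
    the same way. The upper bound at $\lambda=0$ is proven in Appendix
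    \ref{sec:first}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The replica formula for a mini-batch follows from a gradient estimate, a
one-dimensional entropy computation and a telescoping sum. The streaming
formulation helps here: the summary of the past is the only auxiliary channel
that the proof needs, and the slope of the MMSE along that channel controls
the error made at each step.

\appendix

\section{Reduction to regular priors}
\label{sec:priors}
We use the continuity of the mutual information in the quadratic Wasserstein
distance \cite{wuverdu,polyanskiywu}, and prove the version we need. For a
square-integrable random vector $\bm u$, let
$J(\bm u)=I(\bm u;\bm u+\bm\zeta|\Phi)$, where $\bm\zeta$ is standard Gaussian
and independent of everything else. By the I-MMSE formula,
$a\mapsto J(\sqrt a\,\bm u)$ is concave and vanishes at $0$, and
$J(\bm u)\le\frac12\E|\bm u|^2$.

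For $0<\theta<1$, the observation $\bm u+\bm v+\bm\zeta$ can be produced by
adding $\bm u+\sqrt\theta\,\bm\zeta_1$ and
$\bm v+\sqrt{1-\theta}\,\bm\zeta_2$, with independent noises. Whatever the
dependence between $\bm u$ and $\bm v$, data processing, subadditivity of
entropy and the concavity above give
\[
    J(\bm u+\bm v)\le J\Big(\frac{\bm u}{\sqrt\theta}\Big)
    +J\Big(\frac{\bm v}{\sqrt{1-\theta}}\Big)
    \le\frac{J(\bm u)}\theta+\frac{J(\bm v)}{1-\theta}.
\]
Optimizing over $\theta$ shows that $\sqrt J$ is subadditive. Consequently,
\begin{equation}
    \big|\sqrt{J(\bm u)}-\sqrt{J(\tilde{\bm u})}\big|
    \le\big(\tfrac12\E|\bm u-\tilde{\bm u}|^2\big)^{1/2}.
    \label{eq:continuity}
\end{equation}

By the quantile transform, a signal of finite variance can be written as
$x_i=T_0(g_i)$, with $T_0$ square-integrable for the Gaussian measure. Given
$\varepsilon>0$, choose a smooth, compactly supported $T$ such that
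$\tilde x_i=T(g_i)$ satisfies $\E(x_i-\tilde x_i)^2\le\varepsilon^2$. The law
of $\tilde x_i$ is regular. Apply \eqref{eq:continuity} to
$\bm u=(\Phi\bm x,\sqrt\lambda\,\bm x)$ and to $u=\sqrt t\,x_1$. It shows that
replacing $\bm x$ by $\tilde{\bm x}$ changes $\sqrt{i_M(\lambda)}$, and each
$\sqrt{\psi(t)}$ with $t\le\lambda+\alpha$, by at most
$\varepsilon\sqrt{(\lambda+\alpha)/2}$. These square roots are themselves at
most $\sqrt{\rho(\lambda+\alpha)/2}$. Hence both $i_M(\lambda)$ and
$F(\alpha,\lambda)$ change by $O(\varepsilon)$, uniformly in $N$, and Theorem
\ref{thm:mi} for regular priors implies the general case.

\section{MMSE of the first mini-batch}
\label{sec:first}
At $\lambda=0$ the side information cannot be decreased, so we give up a few
samples instead. As in \cite{reevespfister}, we use that the gain from one
more sample controls the posterior covariance. We claim that, for
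$1\le k\le M$ and $h>0$,
\begin{equation}
    \cE_M(0)\le\cE_{M-k}(h)+c_\rho\frac{Nh}k+o(1),
    \label{eq:trade}
\end{equation}
where $c_\rho$ depends only on $\rho$. Granting this, take
$k=\lfloor\sqrt h\,N\rfloor$ with $\sqrt h<\alpha_b$. The second inequality in
\eqref{eq:sandwich}, for a batch of $M-k$ samples, gives
\[
    \limsup_{N\to\infty}\cE_M(0)\le\cE^*(\alpha_b-\sqrt h,0)+c_\rho\sqrt h .
\]
Letting $h\to0$ completes the proof of Theorem \ref{thm:mmse}.

To prove \eqref{eq:trade}, let $\bar\rho=\rho+1$ and
$\Omega=\{|\bm x|^2\le\bar\rho N\}$, and let $\cE^\Omega_m(t)$ be the MMSE for
the prior conditioned on $\Omega$. The posterior mean for that prior has norm
at most $\sqrt{\bar\rho N}$, and can be used as an estimator in the original
problem. Thus
\[
    \mathbb P(\Omega)\,\cE^\Omega_m(t)\le\cE_m(t)
    \le\cE^\Omega_m(t)+\frac4N\E\big[|\bm x|^2\,\bm 1_{\Omega^c}\big].
\]
Since $|\bm x|^2/N\to\rho$ in $L^1$, the two MMSEs differ by $o(1)$, uniformly
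in $m$ and $t$. We may therefore assume that $|\bm x|^2\le\bar\rho N$, so that
$\Tr C\le\bar\rho N$. Independence of the entries is not needed in what
follows.

With $\bm\phi$ and $U$ as in \eqref{eq:innovation}, consider the estimator
$\hat{\bm x}+\theta\,U\,C\bm\phi$, which uses $m+1$ samples. By Wick's formula
and \eqref{eq:cov},
\begin{align*}
    \E[U\,\bm e\cdot C\bm\phi]&=\frac1N\E\Tr C^2=|\cE_m'(t)|,\\
    \E\big[U^2|C\bm\phi|^2\big]&=\E\Big[\frac{\Tr C^2}N
    +\frac{\Tr C\,\Tr C^2+2\Tr C^3}{N^2}\Big]\le(1+3\bar\rho)\,|\cE_m'(t)| .
\end{align*}
The choice $\theta=1/(1+3\bar\rho)$ then shows that
$\theta\,|\cE_m'(t)|\le N[\cE_m(t)-\cE_{m+1}(t)]$. Summing over
$M-k\le m<M$ and integrating over $t\in[0,h]$, we obtain
\[
    k\big[\cE_M(0)-\cE_{M-k}(h)\big]
    \le\sum_{m=M-k}^{M-1}\big[\cE_m(0)-\cE_m(h)\big]
    \le\bar\rho\,(1+3\bar\rho)\,Nh,
\]
where the first inequality is monotonicity in $m$. This proves
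\eqref{eq:trade}.

\end{document}
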